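# Improving the Time-Consistent Mean-Variance Portfolio at Every Date: Constructions and Sharp Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the time-consistent mean-variance portfolio can be improved by strategies that the investor weakly prefers to it at every date. The market is in continuous time, with deterministic continuous coefficients and a nonvanishing Sharpe ratio. With or without a risk-free asset, the time-consistent strategy is strictly dominated at all dates simultaneously, unless its variance is already zero. We find the best improvement to leading order in two regimes. Let $B$ be the cumulative squared Sharpe ratio. With a risk-free asset and positive risk tolerance, the best normalized gain is $(1+o(1))B^2/4$ as $B\to\infty$, against $B$ for the time-consistent strategy and $e^B-1$ under pre-commitment. With only risky assets and the minimum-variance criterion, suppose that the ratio $\alpha$ of the minimum variance rate to the squared Sharpe ratio is constant. As $\alpha\to0$, the logarithm of the least attainable variance, relative to pre-commitment, is $\min\{B,(9/\alpha)^{1/3}\}+o(\alpha^{-1/3})$, uniformly in $B\ge1$. The long-horizon value for the time-consistent strategy is $(\pi/2+o(1))\alpha^{-1/2}$.

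*JEL Classification:* C61, C73, G11

*Key words:* Time-consistent strategy; Dynamic global minimum-variance strategy; Sustainable plan; Price of time consistency; John–Nirenberg inequality

## 1. Introduction

The mean-variance (MV) criterion of Markowitz (1952) was solved in dynamic settings by Li and Ng (2000) and Zhou and Li (2000). Their solutions require pre-commitment, because the investor will later wish to leave them. Following Strotz (1955), Basak and Chabakauri (2010) and Björk et al. (2017) instead sought an equilibrium among the investor's successive selves. He and Zhou (2021) survey this approach.

When all assets are risky, even the global minimum-variance (GMV) problem is time-inconsistent. Yao et al. (2014) solved it under pre-commitment. Pun (2018) obtained the time-consistent MV and GMV strategies from an Abel differential equation, and showed that they differ from myopic strategies by a hedging demand. In Section 4.2 of that paper, following Cong and Oosterlee (2016), he interpreted time consistency as a moving investment target and left the design of better hybrid strategies for future research.

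A hybrid strategy is credible only if later selves are willing to continue it. We call a strategy *sustainable* if, at every date and at the wealth actually reached, continuing is at least as good as switching to the time-consistent strategy. The name follows Chari and Kehoe (1990), and reversion to an equilibrium as a fallback goes back to Friedman (1971).

Intrapersonal equilibria are known to be inefficient in some models. Phelps and Pollak (1968) showed this for infinite-horizon saving. The closest result to ours is that of Zhang (2023), who constructed a deterministic continuous-time example whose unique equilibrium is dominated by another control. For MV investment, Bensoussan et al. (2019) showed that a constrained equilibrium, or the bond, can beat the unconstrained equilibrium from suitable starting dates. We know of no earlier result that dominates the standard MV equilibrium at all dates, or that determines the extent of the possible improvement.

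We obtain three results, for deterministic continuous coefficients and a nonvanishing Sharpe ratio.

First, the time-consistent strategy is strictly dominated at every date unless it has zero variance (Theorems 3.1 and 3.2). For Pun's GMV strategy, multiplying the hedging demand by $3/2$ near maturity lowers the variance at every earlier date and every nonzero wealth. For positive risk tolerance, which includes the constant-opportunity strategy of Basak and Chabakauri, the improvement uses the history of returns.

Second, with a risk-free asset and positive risk tolerance, the best sustainable gain is asymptotically $B^2/4$, where $B$ is the cumulative squared Sharpe ratio (Theorem 4.1). The time-consistent gain is $B$ and the pre-commitment gain is $e^B-1$.

Third, we prove a cube-root law for the GMV problem with only risky assets (Theorem 4.2). It concerns Pun's high-dimensional regime, in which the ratio $\alpha$ of the minimum variance rate to the squared Sharpe ratio is small; we take this ratio constant in time. At long horizons, the time-consistent variance exceeds the pre-commitment variance by the factor $\exp\{(\pi/2+o(1))\alpha^{-1/2}\}$. A sustainable strategy reduces the factor to $\exp\{(1+o(1))(9/\alpha)^{1/3}\}$, and no sustainable strategy has a smaller leading exponent.

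The impossibility bounds cover all square-integrable adapted strategies. They use a variant of the sharp John–Nirenberg inequality of Slavin and Vasyunin (2011). The matching constructions use a target that is revised in one direction only.

Section 2 sets up the model. Section 3 establishes dominance, and Section 4 gives the sharp limits. Section 5 evaluates the exponents at published parameter estimates, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Formulation of the Improvement Problem

### 2.1. The Model

There are $p$ assets on $[0,T]$, with returns $\mu(t)dt+\sigma(t)d\mathbf W(t)$. The filtration is the augmented filtration of the multidimensional Brownian motion $\mathbf W$, and the market may be incomplete. The functions $\mu$ and $\sigma$ are deterministic and continuous. Put $\Sigma=\sigma\sigma'$. We consider two cases.

- **(R)** All assets are risky: $\Sigma(t)$ is positive-definite for all $t$.
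- **(F)** The first asset is risk-free, and the covariance matrix of the others is positive-definite for all $t$.

Let $w=\Sigma^{-1}\mathbf 1/(\mathbf 1'\Sigma^{-1}\mathbf 1)$ in case (R), and let $w$ be the first unit vector in case (F). Set $a=w'\Sigma w$ and $c=w'\mu$. Let $\varphi$ be the unique vector with $\mathbf 1'\varphi=0$ and $\Sigma\varphi=\mu-c\mathbf 1$, and set $b=\varphi'\Sigma\varphi$. The functions $a,b,c$ are those of Pun (2018), and $b$ is the largest instantaneous squared Sharpe ratio of a zero-cost portfolio.

**Assumption 2.1.** Case (R) or (F) holds, and $b(t)>0$ on $[0,T]$.

Write
$$B=\int_0^Tb(t)\,dt,\qquad \alpha=a/b .$$
A strategy is *admissible* if its vector $u$ of money holdings is progressively measurable, $\mathbb E\int_0^T|u|^2dt<\infty$, and $\mathbf 1'u=X$, where
$$dX=cX\,dt+u'\sigma(\theta\,dt+d\mathbf W),\qquad \theta=\sigma'\varphi,\qquad X_0=x. \tag{1}$$

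We multiply wealth and holdings at time $t$ by $\exp(\int_t^Tc)$ and use $\int_0^tb$ as the clock. This leaves terminal wealth unchanged. **Henceforth $c=0$, $b=1$, $a=\alpha$ and $T=B$.** Deterministic functions are written in terms of the time to maturity $\tau=T-t$.

Since $w'\Sigma\varphi=0$, a strategy $u=Xw+y\varphi$ gives
$$dX=\sqrt\alpha\,X\,dW_0+y\,(dt+dW_1), \tag{2}$$
where $W_0$ and $W_1=\int\theta'd\mathbf W$ are independent Brownian motions. The term in $W_0$ is absent in case (F). Our constructions have the form (2), but our impossibility bounds do not assume it.

Define $d\mathbb Q/d\mathbb P=\exp(-W_1(T)-T/2)$. Admissible wealth satisfies $\sup_t|X_t|\in L^2(\mathbb P)\subset L^1(\mathbb Q)$, so it is a $\mathbb Q$-martingale by (1). For a square-integrable $\mathcal F_{t'}$-measurable $\xi$ and $t\le t'$, the Cauchy–Schwarz inequality gives
$$|\mathbb E^{\mathbb Q}_t\xi-\mathbb E_t\xi|^2\le(e^{t'-t}-1)\operatorname{Var}_t\xi,\qquad |\mathbb E_t^{\mathbb Q}\xi|^2\le e^{t'-t}\,\mathbb E_t\xi^2. \tag{3}$$

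### 2.2. The Time-Consistent and Pre-Commitment Benchmarks

For an admissible strategy and a risk tolerance $\lambda\ge0$, put
$$G_t=\mathbb E_tX_T,\qquad v_t=\operatorname{Var}_tX_T,\qquad J_t=\lambda G_t-v_t .$$
We use continuous versions of these processes. The GMV criterion is $\lambda=0$.

We recall Proposition 3.1 and Corollary 3.2 of Pun (2018), writing $k_*=1-1/e_2$ and $m_*=e_1$ in terms of his functions. Let
$$k_*'=(1-k_*)(\alpha+k_*^2),\quad k_*(0)=0,\qquad m_*=e^{-\int_0^\tau k_*},\qquad \nu=\frac{m_*^2k_*}{1-k_*}. \tag{4}$$
The time-consistent strategy has the form (2). Its control, expected terminal wealth and value function are
$$\begin{aligned}
y^*(t,x)&=-k_*x+\frac{\lambda(1-k_*)}{2m_*},\\
g(t,x)&=m_*x+\frac\lambda2\int_0^\tau(1-k_*),\\
V(t,x)&=\lambda m_*x-\nu x^2+\frac{\lambda^2}4\int_0^\tau(1-k_*).
\end{aligned}\tag{5}$$
In case (R), $k_*$ is strictly increasing and less than one. For $\lambda=0$, the hedging demand is $-k_*x\varphi$ and the variance is $\nu x^2$. In case (F), $k_*=0$.

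For constant $\alpha>0$, put
$$K(\tau)=e^{(\alpha-1)\tau},\qquad n(\tau)=\frac{\alpha(1-e^{-(1+\alpha)\tau})}{1+\alpha}.$$
The pre-commitment target problem has the value
$$\min_u\mathbb E(X_T-Y)^2=K(T)\big(x-e^{-\alpha T}Y\big)^2+n(T)Y^2 . \tag{6}$$
This is the solution of Yao et al. (2014) in our units. It can be checked in the Bellman equation $F_\tau=\alpha x^2F_{xx}/2-F_x^2/(2F_{xx})$. Minimizing over $Y$ gives the pre-commitment GMV variance $\nu_{pc}(T)x^2$, where
$$\nu_{pc}=\frac{Kn}{n+e^{-(1+\alpha)T}}.$$

**Proposition 2.1.** *Let $\alpha\in(0,1]$ be constant and $T\ge1$.*

1. *$(\alpha/4)K(T)\le\nu_{pc}(T)\le K(T)$.*
2. *Every admissible strategy satisfies $\mathbb EX_t^2\ge K(t)x^2$ for all $t$, and $\operatorname{Var}X_T\ge(\alpha/5)\mathbb EX_T^2$.*
3. *The function $\nu/K$ is increasing, $\nu(\tau)\le e^\tau K(\tau)$, and*
$$\lim_{T\to\infty}\log\frac{\nu(T)}{\nu_{pc}(T)}=\frac1{\sqrt\alpha}\arctan\frac1{\sqrt\alpha}-\frac12\log\Big(1+\frac1\alpha\Big). \tag{7}$$

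*Proof.* We have $n(T)\ge\alpha/4$ and $n(T)+e^{-(1+\alpha)T}\le1$, which gives the first claim. For the second, use (6) with horizon $t$ and $Y=0$, and then with horizon $T$ and $Y=\mathbb EX_T$.

By (4), $1/(1-k_*)=\exp\int_0^\tau(\alpha+k_*^2)$. Hence $\nu=Kk_*\exp\int_0^\tau(1-k_*)^2$. As $T\to\infty$, both $k_*$ and $\nu_{pc}/K$ tend to one, and
$$\int_0^\infty(1-k_*)^2d\tau=\int_0^1\frac{1-k}{\alpha+k^2}\,dk .$$
This proves the third claim. $\square$

### 2.3. Sustainable Strategies

**Definition 2.1.** An admissible strategy is *sustainable* if, almost surely,
$$J_t\ge V(t,X_t)\quad\text{for all }t\in[0,T].$$

The time-consistent strategy is sustainable, with equality. If abandoning a plan means reverting to the time-consistent strategy, then the sustainable plans are those that no self strictly prefers to abandon.

## 3. Dominance of the Time-Consistent Strategies

### 3.1. The Minimum-Variance Criterion

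**Theorem 3.1.** *Under Assumption 2.1, let (R) hold and $\lambda=0$. For all sufficiently small $\tau_0>0$, the feedback strategy*
$$y=-k(\tau)x,\qquad k=\begin{cases}\frac32k_*,&\tau\le\tau_0,\\ k_*,&\tau>\tau_0,\end{cases}$$
*has strictly smaller terminal variance than the time-consistent strategy from every $(t,x)$ with $t<T$ and $x\ne0$.*

*Proof.* For a deterministic $k$, the variance is $\tilde\nu(\tau)x^2$, where
$$\tilde\nu=e^{-2\int_0^\tau k}(e^{s}-1),\qquad s=\int_0^\tau(\alpha+k^2).$$
Let $s_*$ correspond to $k_*$. The function $\log(e^s-1)$ is concave, and its derivative at $s_*$ is $1/k_*(\tau)$. Therefore
$$\log\frac{\tilde\nu(\tau)}{\nu(\tau)}\le\frac{5}{4k_*(\tau)}\int_0^{\tau\wedge\tau_0}k_*^2-\int_0^{\tau\wedge\tau_0}k_* . \tag{8}$$
As $\tau\downarrow0$, we have $k_*(\tau)\sim\alpha(0)\tau$. For $\tau\le\tau_0$, the right side of (8) is thus
$$\Big(\frac5{12}-\frac12+o(1)\Big)\alpha(0)\tau^2,$$
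which is negative when $\tau_0$ is small. For $\tau>\tau_0$, it is decreasing in $\tau$. $\square$

### 3.2. Positive Risk Tolerance

**Theorem 3.2.** *Under Assumption 2.1, let $\lambda>0$. There is $c_0>0$ such that, from every initial wealth, some admissible history-dependent strategy satisfies*
$$J_t\ge V(t,X_t)+c_0(T-t)^2\quad\text{for all }t\in[0,T].$$
*Its control $y$ differs from $y^*(t,X_t)$ by a bounded amount.*

The construction uses infinitely many intervals accumulating at maturity. In each interval, the investor partly offsets a shock that has just occurred. This costs the current selves a second-order amount and gives earlier selves a first-order benefit.

Theorems 3.1 and 3.2 leave out only $\lambda=0$ with either (F) or $x=0$. In those cases the time-consistent variance is zero and cannot be reduced.

**Remark.** Continuous time is essential. Suppose there are finitely many trading dates and each one-period problem has a unique maximizer. A sustainable strategy must then agree with the equilibrium at the last date, and hence at all dates by backward induction.

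## 4. Sharp Limits of Sustainable Improvement

### 4.1. Expected Gains under a Conditional Variance Bound

Sustainability bounds the conditional variance at every future date. The next two lemmas determine the expected gain that such a bound permits. Put
$$\omega(\ell)=\frac\ell2+\log(1+\ell)+\frac32 .$$

**Lemma 4.1.** *Let $\ell>0$, and let $N$ be a square-integrable $\mathbb P$-martingale on $[t,t']$, with $t'-t\le\ell$. Suppose that $\operatorname{Var}_sN_{t'}\le\varepsilon^2$ for all $s\in[t,t']$, where $\varepsilon\ge0$ is $\mathcal F_t$-measurable. Then*
$$|\mathbb E_t^{\mathbb Q}N_{t'}-N_t|\le\varepsilon\,\omega(\ell).$$

The auxiliary function in the proof is adapted from the logarithm of the Bellman function of Slavin and Vasyunin (2011). See Kazamaki (1994) for martingales with bounded conditional variance.

The second lemma describes a *ratchet*. On $[t_0,t_1]$, write $r=t_1-t$. Let $\kappa(r)$ and $\varpi(r)$ be bounded nonnegative deterministic Borel functions, and set
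$$dU=(\kappa+\varpi)dt+\kappa\,dW_1,\qquad U_{t_0}=0,\qquad h(r)=\frac12\int_0^r\kappa .$$
Given $0<Y_{t_0}\le h(t_1-t_0)$, define a target and a stopping time by
$$Y_t=\min\Big\{Y_{t_0},\ \min_{t_0\le s\le t}\big(U_s+h(t_1-s)\big)\Big\},\qquad \zeta=\inf\{t:U_t\ge Y_t\}.$$
Thus the target is lowered just enough to stay within $h(r)$ of the accumulated gain.

**Lemma 4.2.** *We have $\zeta\le t_1$. On $\{t<\zeta\}$,*
$$U_\zeta-U_t=h(r)-z-\xi,$$
*where $z=U_t+h(r)-Y_t\in[0,h(r)]$ and $\xi=Y_t-Y_\zeta\ge0$. If $\bar\kappa>0$ bounds $\kappa$ on $[0,r]$, then*
$$\mathbb P_t(\xi\ge q)\le e^{-(z+q)/\bar\kappa}\quad(q>0),\qquad \operatorname{Var}_t\xi\le\bar\kappa^2 . \tag{9}$$

The lemmas match to leading order. In case (F), under the constraint $v_t\le\varepsilon^2$ for all $t$, the expected gain is at most $\varepsilon\omega(B)$. The ratchet with $\kappa=\varepsilon$, $\varpi=0$ and $Y_0=\varepsilon B/2$ meets the constraint and earns at least $\varepsilon(B/2-1)$ in expectation.

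### 4.2. The Market with a Risk-Free Asset

In case (F) with $\lambda>0$, define the normalized gain of a strategy by
$$\mathcal G=\frac4{\lambda^2}(J_0-\lambda x).$$
It equals $B$ for the time-consistent strategy, by (5), and $e^B-1$ under pre-commitment (Zhou and Li, 2000). Let $\mathcal G_{sus}$ be its supremum over sustainable strategies.

**Theorem 4.1.** *Under Assumption 2.1, let (F) hold and $\lambda>0$. As $B\to\infty$,*
$$(1-o(1))\frac{B^2}4\le\mathcal G_{sus}\le\frac{B^2}4+O(B^{3/2}\log B).$$
*The error terms depend only on $B$.*

### 4.3. The Market with Only Risky Assets

In case (R) with $\lambda=0$, constant $\alpha$ and $x\ne0$, define
$$\mathcal P_{sus}=\inf_{u\text{ sustainable}}\frac{\operatorname{Var}X_T}{\nu_{pc}(T)x^2},\qquad \bar\tau=\Big(\frac9\alpha\Big)^{1/3}.$$
The quantity $\mathcal P_{sus}$ is the least price of keeping every future self willing to continue.

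**Theorem 4.2.** *Under Assumption 2.1, let (R) hold, with $\lambda=0$, $x\ne0$ and $a(t)/b(t)\equiv\alpha$. For every $\delta>0$ there is $\alpha_0(\delta)>0$ such that, whenever $\alpha\le\alpha_0(\delta)$ and $B\ge1$,*
$$\big|\log\mathcal P_{sus}-\min\{B,\bar\tau\}\big|\le\delta\bar\tau .$$

The constant has a simple origin. The time-consistent standard deviation per unit of wealth is about $\sqrt{\alpha\tau}$. By Section 4.1, this allows expected terminal wealth to move away from current wealth at rate $\frac12\sqrt{\alpha\tau}$. The total displacement reaches one at $\bar\tau$, since
$$\frac12\int_0^{\bar\tau}\sqrt{\alpha\tau}\,d\tau=1.$$

Pre-commitment lowers long-horizon variance by steering wealth toward zero, which the GMV criterion does not penalize. A sustainable strategy can do the same, but it loses the last $\bar\tau$ units of time. By (7), the time-consistent strategy loses about $\pi/(2\sqrt\alpha)$ units.

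**High dimensions.** Suppose that the coefficients are constant, the eigenvalues of $\Sigma$ are at most $\bar\lambda$, and $b\ge b_0>0$ in the original units. Then $\alpha\le\bar\lambda/(pb_0)$. For $B\ge\bar\tau$, every sustainable strategy therefore pays a factor of at least
$$\exp\{(1-o(1))(9b_0p/\bar\lambda)^{1/3}\}\qquad(p\to\infty).$$

We do not use the bound on $e_2-1$ in Proposition 4.2 of Pun (2018). That bound cannot hold for all horizons as printed, since his equation (14) gives $e_2\ge e^{a\tau}$.

## 5. Illustration with Published Estimates

Table 1 treats the mean estimates $\hat a$ and $\hat b$ in Table 1 of Pun (2018) as true constant parameters. The entry $\bar\tau$ is only the leading term of Theorem 4.2. We do not claim that the error term is small at these parameter values.

| Dataset | $1/\alpha$ | Time-consistent exponent (7) | Sustainable leading term $\bar\tau$ |
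|---|---:|---:|---:|
| S&P sectors, $p=11$ | 165 | 16.6 | 11.4 |
| FF+1-factor, $p=21$ | 533 | 32.1 | 16.9 |
| S&P components, $p=100$ | 6,350 | 120 | 38.5 |
| S&P components, $p=300$ | $9.0\times10^4$ | 465 | 93.2 |
| S&P components, $p=481$ | $1.4\times10^7$ | 5,870 | 501 |

*Table 1: Long-horizon logarithmic variance ratios relative to pre-commitment.*

## 6. Conclusion

In the continuous-time model studied here, the time-consistent MV strategy can be strictly improved at all dates at once whenever it bears risk. The best sustainable gain with a risk-free asset is quadratic in the cumulative squared Sharpe ratio. For the GMV problem with only risky assets and a small constant ratio $a/b$, the best sustainable long-horizon price follows a cube-root law. Both remain far from pre-commitment.

The sharp results are asymptotic. We have not determined the best improvement at a fixed horizon, or the sharp rate when $\lambda>0$ and all assets are risky. Random coefficients and estimation error are also left open.

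## A. Proofs

### Proof of Theorem 3.2

Use (2) with $y=y^*(t,X_t)+\chi_t$, where $\chi$ is bounded and progressively measurable. Wealth then has moments of all orders. Define
$$dM=m_*(\sqrt\alpha X\,dW_0+y\,dW_1),\qquad A_t=\int_0^tm_*\chi\,ds .$$
Itô's formula and (4)–(5) give
$$dg(t,X_t)=dM+dA,\qquad dV(t,X_t)=d\langle M\rangle-\frac{m_*^2}{1-k_*}\chi^2dt+d(\text{martingale}).$$
Since $g(T,x)=x$ and $V(T,x)=\lambda x$, it follows that
$$J_t-V(t,X_t)=-2\operatorname{Cov}_t(M_T,A_T)-\operatorname{Var}_tA_T-\mathbb E_t\int_t^T\frac{m_*^2\chi^2}{1-k_*}\,ds. \tag{10}$$

Let $\varsigma^2=d\langle M\rangle/dt$. When $\chi=0$, we have $\varsigma\ge\varsigma_0$ for a deterministic $\varsigma_0>0$. Indeed, put $q=\lambda(1-k_*)/(2m_*)$. In case (F), $\varsigma=q$. In case (R),
$$\varsigma^2=m_*^2\big[\alpha X^2+(q-k_*X)^2\big]\ge\frac{m_*^2\alpha q^2}{\alpha+k_*^2}.$$

Put $\ell_j=2^{-j-2}T$ for $j\ge0$. The intervals $I_j=[T-4\ell_j,T-2\ell_j)$ partition $[0,T)$. We define the strategy successively on these intervals. On the first half of $I_j$, take $\chi=0$, and let $S_j$ be the sign of $\int dM/\varsigma$ over that half. On the second half, take
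$$\chi=-\eta\sqrt{\ell_j}\,S_j,$$
where $\eta>0$ is chosen below. Then $A_T=-\eta\sum_jd_jS_j$, with deterministic weights satisfying
$$m_*(T)\ell_j^{3/2}\le d_j\le\ell_j^{3/2}.$$

By Lévy's theorem, $\int dM/\varsigma$ is a Brownian motion on each first half. The conditional expectation of its terminal sign is increasing in its current value. Thus $S_j=\int\psi_j\,dM/\varsigma$, where $\psi_j\ge0$ is supported on that half. Taking the covariance with the Brownian increment gives $\mathbb E_t\int\psi_j\,ds=\sqrt{2\ell_j/\pi}$ whenever $t$ precedes $I_j$. Consequently,
$$\operatorname{Cov}_t(M_T,S_j)=\mathbb E_t\int_t^T\psi_j\varsigma\,ds$$
is always nonnegative, and it is at least $\varsigma_0\sqrt{2\ell_j/\pi}$ when $t$ precedes $I_j$.

Let $t\in I_j$. The contribution of $S_{j+1}$ makes the first term of (10) at least $c_1\eta\ell_j^2$. Also,
$$\operatorname{Var}_tA_T\le\eta^2\Big(\sum_{i\ge j}\ell_i^{3/2}\Big)^2,\qquad\int_t^T\chi^2ds\le\eta^2\sum_{i\ge j}\ell_i^2 .$$
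Hence (10) is at least $(c_1\eta-C_1\eta^2)\ell_j^2$, where $c_1,C_1>0$ do not depend on $j$, $\eta$ or $x$. Take $\eta=c_1/(2C_1)$ and use $T-t\le4\ell_j$. $\square$

### Proof of Lemma 4.1

By centering and scaling, assume $N_t=0$ and $\varepsilon=1$; the case $\varepsilon=0$ is trivial. Put $H_s=\operatorname{Var}_sN_{t'}\in[0,1]$. Martingale representation gives
$$dN=\gamma'd\mathbf W,\qquad dH=-|\gamma|^2ds+\psi'd\mathbf W .$$
Let $\eta=1/\ell$ and $\beta=\frac12\sqrt{1+2\eta}$. On $[0,1]$, define
$$q(v)=4\beta-2\sqrt{1+\eta-v},\qquad f(v)=\int_0^v\frac{ds}{q(s)} .$$
Then $q>0$, its derivative $q'$ is positive, and
$$2\beta q-\frac{q^2}4=v+\eta,\qquad \frac q4+\frac1{2q'}=\beta .$$
Since $|\theta|=1$, the $\mathbb Q$-drift of $N+f(H)$ is at most
$$|\gamma|-\frac{|\gamma|^2}{q}+\frac{|\psi|}q-\frac{q'|\psi|^2}{2q^2}\le\frac q4+\frac1{2q'}=\beta .$$
The function $f$ is bounded and $\sup|N|\in L^1(\mathbb Q)$, so localization gives $\mathbb E^{\mathbb Q}_tN_{t'}\le\beta\ell+f(1)$. From $q\ge(v+\eta)/(2\beta)$, we get $f(1)\le2\beta\log(1+\ell)$. Finally $2\beta\le1+1/\ell$, and so
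$$\mathbb E^{\mathbb Q}_tN_{t'}\le(1+1/\ell)\big(\ell/2+\log(1+\ell)\big)\le\omega(\ell).$$
Apply the same argument to $-N$. $\square$

### Proof of Lemma 4.2

Since $h(0)=0$, we have $Y_{t_1}\le U_{t_1}$, so $\zeta\le t_1$. By continuity, $U_\zeta=Y_\zeta$, which gives the decomposition.

The process $S_s=U_s+h(t_1-s)$ has drift at least $\kappa/2$ and volatility $\kappa\le\bar\kappa$ on $[t,t_1]$. Therefore $e^{-S/\bar\kappa}$ is a supermartingale there. For $q>0$, the event $\{\xi\ge q\}$ occurs exactly when $S$ reaches $Y_t-q$ no later than $\zeta$. The maximal inequality at time $t$ gives the first part of (9). Applied at the hitting time of $Y_t-q$, it gives
$$\mathbb P_t(\xi\ge q+d)\le e^{-d/\bar\kappa}\,\mathbb P_t(\xi\ge q)\qquad(q,d>0).$$
Hence the quantile function
$$Q(s)=\sup\{q\ge0:\mathbb P_t(\xi\ge q)\ge e^{-s}\}$$
is $\bar\kappa$-Lipschitz. Conditionally on $\mathcal F_t$, the variable $\xi$ has the law of $Q(E)$, with $E$ standard exponential. For an independent copy $E'$,
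$$\operatorname{Var}_t\xi=\tfrac12\mathbb E_t\big(Q(E)-Q(E')\big)^2\le\bar\kappa^2. \qquad\square$$

### Proof of Theorem 4.1

By scaling wealth, take $\lambda=2$. Then $y^*=1$ and $V(t,x)=2x+\tau$.

**Upper bound.** For a sustainable strategy, put $D=G-X$. Sustainability gives $v_t\le2D_t$. Since $X_t=\mathbb E^{\mathbb Q}_tX_T$, (3) gives $D_t^2\le(e^\tau-1)v_t$. Thus $0\le D_t\le2(e^\tau-1)$.

Let $j_*=\lceil\sqrt B\rceil$, $\ell=B/j_*$ and $\omega=\omega(\ell)$. Let $\rho_j$ be the least nonnegative constant such that $2D_t\le\rho_j^2$ almost surely for all $t\ge T-j\ell$. These constants are finite and nondecreasing, and $\rho_0=0$.

For $t'=T-j\ell$ and $t\in[t'-\ell,t']$,
$$D_t=\mathbb E_t^{\mathbb Q}D_{t'}+G_t-\mathbb E_t^{\mathbb Q}G_{t'} .$$
On this interval, $\operatorname{Var}_sG_{t'}\le v_s\le\rho_{j+1}^2$. Lemma 4.1 yields $\rho_{j+1}^2\le\rho_j^2+2\omega\rho_{j+1}$, and hence
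$$\rho_{j+1}\le\omega+\sqrt{\rho_j^2+\omega^2}.$$
Induction gives $\rho_j\le\omega\,(j+\sum_{i\le j}1/i)$. Therefore
$$\mathcal G\le2D_0\le\omega^2(j_*+1+\log j_*)^2=B^2/4+O(B^{3/2}\log B).$$

**Construction.** On $[T-1,T]$, use the strategy from the proof of Theorem 3.2 for horizon one. In case (F), its gain depends only on the increments of $W_1$ in that interval. The gain is thus independent of $\mathcal F_{T-1}$, and its MV value is $1+s_0$ for an absolute constant $s_0>0$.

Fix $\eta\in(0,1/2)$, and let $r_1$ be a large constant chosen below. Set
$$h(r)=\gamma r^2\min\{1,r/r_1\}^\eta,\qquad\gamma=\frac{1-\eta}{2(2+\eta)^2},\qquad\kappa=2h'.$$
The function $\bar\kappa(r)=2(2+\eta)h(r)/r$ is increasing and bounds $\kappa$ on $[0,r]$. Moreover,
$$\bar\kappa^2\le2(1-\eta)h,\qquad\bar\kappa\le r/2 .$$
On $[0,T-1]$, take $y=1+\kappa\mathbf 1_{\{t<\zeta\}}$. Here $\zeta$ comes from the ratchet with $\varpi=0$ and $Y_0=(1-\eta/2)h(T-1)$.

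For $\zeta\le t\le T-1$, we have $J_t-V(t,X_t)=s_0$. For $t<\zeta$, Lemma 4.2 and the Cauchy–Schwarz inequality give
$$J_t-V(t,X_t)\ge s_0+2(h-z)-\mathcal E,\qquad \mathcal E=2\mathbb E_t\xi+\operatorname{Var}_t\xi+2\sqrt{r\operatorname{Var}_t\xi}. \tag{11}$$
By (9), we always have $\mathcal E\le\bar\kappa^2+2\bar\kappa(1+\sqrt r)$. There is a constant $r_0$, depending on $\eta$ but not on $r_1$, for which the first two statements below hold.

- *If $r\ge r_0$ and $z\le\eta h/2$,* then $2(h-z)-\bar\kappa^2\ge\eta h$. Also $2\bar\kappa(1+\sqrt r)\le10h(1+\sqrt r)/r\le\eta h$.
- *If $r\ge r_0$ and $z\ge\eta h/2$,* then $z/\bar\kappa\ge\eta r/10$. The tail bound in (9) gives
$$\mathcal E\le\big(r+r^2/2+\sqrt2\,r^{3/2}\big)e^{-\eta r/20}\le s_0 .$$
- *If $r\le r_0$,* then $\mathcal E\le s_0$ once $r_1$ is large, because $\bar\kappa(r_0)\to0$ as $r_1\to\infty$.

In each case the right side of (11) is nonnegative, so the strategy is sustainable. At time zero, $z=\eta h/2$. For large $B$, the second case gives
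$$\mathcal G\ge(2-\eta)\gamma(B-1)^2.$$
Let $B\to\infty$ and then $\eta\to0$. $\square$

### Proof of Theorem 4.2

By symmetry, take $x>0$. Sustainability now means $v_t\le\nu(T-t)X_t^2$. Fix $\delta\in(0,1)$. All asymptotic notation refers to $\alpha\to0$ with $\delta$ fixed, uniformly in time, state and horizon.

By (4), $k_*(\tau)\le\sqrt\alpha\tan(\sqrt\alpha\tau)=O(\alpha^{2/3})$ for $\tau\le4\bar\tau$. Differentiating $\nu$ gives $\nu'=m_*^2(\alpha-k_*^2)/(1-k_*)$. Hence, on this range,
$$k_*=(1+o(1))\alpha\tau,\qquad m_*=1+o(1),\qquad\nu'=(1+o(1))\alpha . \tag{12}$$

#### Lower bound

Take any sustainable strategy. If wealth hits zero, the conditional variance vanishes at that time, so $X_T$ is then known. The $\mathbb Q$-martingale property forces $X_T=0$, and wealth stays at zero. Thus $X\ge0$, and $G_t=0$ whenever $X_t=0$.

Choose constants $\ell$ large and $\eta>0$ small so that, with $\omega=\omega(\ell)$,
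$$(1+\eta)\frac{2\omega}{\ell}(1-\delta)^{3/2}<1-\delta .$$
Put
$$\varepsilon_j=\sqrt{\nu(j\ell)},\qquad g_j=1-(1+\eta)\omega\sum_{i=1}^j\varepsilon_i,\qquad j_*=\lceil(1-\delta)\bar\tau/\ell\rceil .$$
By (12) and $\sqrt\alpha\,\bar\tau^{3/2}=3$,
$$\sum_{i\le j_*}\varepsilon_i=(1+o(1))\frac2\ell(1-\delta)^{3/2}.$$
So $g_j\ge\delta$ for all $j\le j_*$ when $\alpha$ is small. We prove by induction on $j\le j_*$ that
$$G_t\ge g_jX_t\quad\text{for all }t\in[0,T]\text{ with }T-t\le j\ell. \tag{13}$$

The case $j=0$ is trivial. For the inductive step, write $g=g_{j-1}$, $\varepsilon=\varepsilon_j$ and $t'=T-(j-1)\ell$. Let $t\ge0$ lie in $[t'-\ell,t']$. Then
$$gX_t=g\,\mathbb E_t^{\mathbb Q}X_{t'}\le G_t+I_t,\qquad I_t=\mathbb E_t^{\mathbb Q}G_{t'}-G_t . \tag{14}$$
By (3), $|I_t|\le e^{\ell/2}\varepsilon X_t$. Thus $G\ge(g-e^{\ell/2}\varepsilon)X$ throughout the interval, and
$$v_s\le\tilde\varepsilon^2G_s^2,\qquad\tilde\varepsilon=\frac{\varepsilon}{g-e^{\ell/2}\varepsilon}=(1+o(1))\frac\varepsilon g=o(1).$$

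We now sharpen the bound on $I_t$. We may assume $X_t>0$, so that $G_t>0$. Let $\rho$ be the first time after $t$ at which $G$ reaches $(1+\sqrt{\tilde\varepsilon})G_t$, capped at $t'$. Lemma 4.1, applied to the stopped martingale, gives
$$\mathbb E_t^{\mathbb Q}G_\rho-G_t\le\omega\tilde\varepsilon(1+\sqrt{\tilde\varepsilon})G_t .$$
Doob's inequality gives $\mathbb P_t(\rho<t')\le v_t/(\tilde\varepsilon G_t^2)\le\tilde\varepsilon$. Hence, by (3),
$$|\mathbb E^{\mathbb Q}_t(G_{t'}-G_\rho)|\le e^{\ell/2}\big(\mathbb E_t[\mathbf 1_{\{\rho<t'\}}v_\rho]\big)^{1/2}\le e^{\ell/2}\tilde\varepsilon^{3/2}(1+\sqrt{\tilde\varepsilon})G_t .$$
For small $\alpha$, these estimates give $I_t\le(1+\eta)\omega\varepsilon G_t/g$. By (14),
$$G_t\ge\frac{gX_t}{1+(1+\eta)\omega\varepsilon/g}\ge\big(g-(1+\eta)\omega\varepsilon\big)X_t=g_jX_t.$$
This proves (13).

Let $\tau=\min\{T,(1-\delta)\bar\tau\}$. By Proposition 2.1 and (13),
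$$\operatorname{Var}X_T\ge\frac\alpha5\mathbb EX_T^2\ge\frac\alpha5\mathbb EG_{T-\tau}^2\ge\frac{\alpha\delta^2}5K(T-\tau)x^2 .$$
Dividing by $\nu_{pc}(T)x^2\le K(T)x^2$ gives
$$\log\mathcal P_{sus}\ge(1-\alpha)\min\{B,(1-\delta)\bar\tau\}+\log(\alpha\delta^2/5). \tag{15}$$

#### Construction

We use $y=-k_tX_t$ with $k$ bounded, so that
$$dX/X=\sqrt\alpha\,dW_0-k_t(dt+dW_1).$$
The strategy is assembled backward from maturity. Each piece depends only on Brownian increments within its own interval.

Suppose that a sustainable strategy has been built on the last $\tau$ units of time. Its gross return is independent of $\mathcal F_{T-\tau}$. Denote the mean and variance of this return by $\bar m$ and $\bar v$, and call $\nu(\tau)-\bar v$ its *slack*. For $t<T-\tau$ and $\Xi_t=X_{T-\tau}/X_t$,
$$v_t/X_t^2=\bar m^2\operatorname{Var}_t\Xi_t+\bar v\,\mathbb E_t\Xi_t^2 . \tag{16}$$

**Step 1: creating slack.** On the last $\tau_1=\delta\bar\tau$ units, use $k=\frac32k_*$. By (8) and (12),
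$$\log\frac{\tilde\nu(\tau)}{\nu(\tau)}\le-(1+o(1))\frac{\alpha\tau^2}{12}\qquad(\tau\le\tau_1).$$
This piece is sustainable and has $\bar m=1+o(1)$. Its slack is at least $(1+o(1))\alpha^2\tau_1^3/12$, which exceeds $\delta^3\alpha/2$ for small $\alpha$.

**Step 2: enlarging the slack.** Put $\eta=\delta^{3/2}/4$, so that the slack is at least $3\eta^2\alpha$. Prepend $\lfloor\tau_1/2\rfloor$ blocks of length two. In a block with local time $s\in[0,2]$, and with Brownian motions restarted at zero, take
$$k=0\ \text{ on }[0,1),\qquad k=\eta\sqrt\alpha\,S\ \text{ on }[1,2],\qquad S=\operatorname{sign}W_0(1).$$
The remaining gross return of the block is $\Xi_s=1+\sqrt\alpha N_s+O(\alpha)$ in conditional $L^2$, where
$$N_s=W_0(2)-W_0(s)-\eta S\int_{s\vee1}^2(dt+dW_1).$$
The conditional covariance of $W_0(2)$ and $S$ is nonnegative. Thus
$$\operatorname{Var}_sN_s\le2-s+2\eta^2,\qquad\operatorname{Var}N_0=2-2\eta\sqrt{2/\pi}+2\eta^2\le2-\eta .$$
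Also $\mathbb E\Xi_0=1+O(\alpha)$, so $\bar m=1+o(1)$ holds throughout this step.

Since $\bar v=O(\alpha^{2/3})$ and $\mathbb E_s\Xi_s^2=1+O(\sqrt\alpha)$, the right side of (16) is at most $\bar v+\alpha(\operatorname{Var}_sN_s+o(1))$. By (12),
$$\nu(\tau+2-s)=\nu(\tau)+\alpha(2-s+o(1)).$$
Inductively, each block preserves sustainability and adds at least $\eta\alpha/2$ to the slack. We obtain a sustainable strategy on the last $\tau_2\le2\delta\bar\tau$ units. It has $\bar m=1+o(1)$ and slack at least $c_2\alpha^{2/3}$, where $c_2=c_2(\delta)>0$.

**Step 3: the ratchet.** Let $t_1=T-\tau_2$ and $r=t_1-t$. Define
$$h(0)=0,\qquad h'=\kappa/2,\qquad\kappa(r)=\min\{\sqrt{\alpha r}\,e^{h(r)},\ \alpha^{1/4}\}.$$
The function $\kappa$ is nondecreasing. Until it reaches $\alpha^{1/4}$, we have $e^{-h(r)}=1-(r/\bar\tau)^{3/2}$. The number $r_3$ defined by $h(r_3)=\log(1/\alpha)$ therefore satisfies
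$$r_3\le\bar\tau+2\alpha^{-1/4}\log(1/\alpha)=(1+o(1))\bar\tau .$$
On $[t_1-r_3,t_1]$, run the ratchet with $\varpi=\kappa^2/2$ and initial target $h(r_3)$.

We also offset the noise $W_0$. Split the interval into consecutive blocks of length $\ell=\alpha^{-1/9}$, the last possibly shorter. Let $\Delta_j$ be the increment of $W_0$ on block $j$, and let $C_j$ be its truncation to $[-\ell,\ell]$, with $C_0=0$. On block $j$, set
$$k^\circ=\sqrt\alpha\,C_{j-1}/\ell,\qquad k=\kappa\mathbf 1_{\{t<\zeta\}}+k^\circ .$$
Then $|k^\circ|\le\sqrt\alpha$. The remaining gross return is $\Xi_t=\Phi e^{\Lambda}$, where $\Phi=\exp\{-(U_\zeta-U_{t\wedge\zeta})\}$ and
$$\Lambda=\int_t^{t_1}(\sqrt\alpha\,dW_0-k^\circ ds)-\int_t^{t_1}k^\circ dW_1-\int_t^{t_1}\Big(\frac{\alpha+(k^\circ)^2}2+\kappa k^\circ\mathbf 1_{\{s<\zeta\}}\Big)ds .$$
All norms in this step are conditional on $\mathcal F_t$. We bound the three terms of $\Lambda$ in turn.

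- The first term is $\sqrt\alpha$ times the sum of three quantities: the remaining Brownian increment of the current block, at most four boundary terms bounded by $\ell$, and $\sum(\Delta_j-C_j)$ over later blocks. Gaussian tails make the last sum smaller than any power of $\alpha$ in $L^8$. The $L^8$ norm of this term is therefore $O(\sqrt\alpha\,\ell)$.
- For the second term, the two truncations that involve the past are bounded by $\ell$, and all later ones have $L^8$ norm $O(\sqrt\ell)$. The Burkholder–Davis–Gundy and Minkowski inequalities give the $L^8$ bound $O\big(\sqrt{\alpha(\ell+r_3/\ell)}\big)=O(\sqrt\alpha\,\ell)$.
- The third term is bounded in absolute value by $\alpha r_3+2\sqrt\alpha\log(1/\alpha)$.

Thus $\|\Lambda\|_8=O(\alpha^{7/18})$. Moreover, $\Lambda$ is a stochastic integral with quadratic variation at most $2\alpha r_3$, plus a drift bounded by $\sqrt\alpha\,r_3+o(1)=o(1)$. Hence $\|e^{|\Lambda|}\|_8=O(1)$, and Hölder's inequality gives
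$$\|e^\Lambda-1\|_4=o(\alpha^{1/3}). \tag{17}$$

On $\{t\ge\zeta\}$, we have $\Phi=1$. On $\{t<\zeta\}$, we have $\Phi=e^{-h+z+\xi}$, and (9) holds with $\bar\kappa=\kappa(r)\le\alpha^{1/4}$. It gives
$$\|\Phi\|_4\le(1+o(1))e^{z-h}\le1+o(1),\qquad\|e^\xi-1-\xi\|_2\le C\kappa^2e^{-z/(2\kappa)},$$
and
$$\sqrt{\operatorname{Var}_t\xi}\le\kappa\min\{1,\sqrt2\,e^{-z/(2\kappa)}\}.$$
Treat $z\le\kappa$ and $z\ge\kappa$ separately, using $\sqrt2\,e^{-1/2}<1$ in the second case. In both cases,
$$e^z\sqrt{\operatorname{Var}_te^\xi}\le e^\kappa(\kappa+C\kappa^2).$$
Consequently,
$$\sqrt{\operatorname{Var}_t\Phi}\le(1+o(1))\kappa e^{-h}\le(1+o(1))\sqrt{\alpha r}.$$

By (17), $\|\Xi_t-\Phi\|_2=o(\alpha^{1/3})$. Therefore
$$\operatorname{Var}_t\Xi_t\le\alpha r+o(\alpha^{2/3}),\qquad\mathbb E_t\Xi_t^2\le1+o(1).$$
Using (16), the slack from Step 2, and (12), we obtain for small $\alpha$
$$v_t/X_t^2\le\nu(\tau_2)+\alpha r-c_2\alpha^{2/3}+o(\alpha^{2/3})\le\nu(\tau_2+r).$$
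The strategy is thus sustainable on the last
$$\tau_3=\tau_2+r_3\le(1+2\delta+o(1))\bar\tau$$
units. At the start of the ratchet, $z=0$ and $e^{-h}=\alpha$. The gross return over these $\tau_3$ units therefore has second moment at most $2\alpha^2$, which is less than $\nu(\tau_3)$ by (12).

**Step 4: earlier dates.** If $T\ge\tau_3$, take $k=1$ before $T-\tau_3$. For $\tau\ge\tau_3$, the monotonicity of $\nu/K$ gives
$$v_t/X_t^2\le2\alpha^2K(\tau-\tau_3)\le\nu(\tau_3)K(\tau-\tau_3)\le\nu(\tau).$$
The whole strategy is sustainable. By Proposition 2.1, its variance ratio is at most $8\alpha e^{\tau_3}$.

If $T<\tau_3$, use the time-consistent strategy, whose ratio is at most $(4/\alpha)e^T$ by the same proposition. In both cases,
$$\log\mathcal P_{sus}\le\min\{B,(1+2\delta+o(1))\bar\tau\}+\log(4/\alpha). \tag{18}$$
Since $\log(1/\alpha)=o(\bar\tau)$ and $\delta$ is arbitrary, (15) and (18) prove the theorem. $\square$
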